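# Asymptotically least volumes of self-dual spectral cones and spectral bodies of constant width

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subset of a Euclidean Jordan algebra $\mathcal V$ is spectral when membership in it depends only on eigenvalues. Suppose that $\mathcal V$ has dimension $m$, carries the trace inner product, and is simple or equal to $\mathbb R^m$. We show that the solid angle of every self-dual spectral cone is at least $\exp(-O(\sqrt m\log m))$ times that of the symmetric cone. Up to the same factor, the spectral version of a body of Arman, Bondarenko, Nazarov, Prymak and Radchenko has the least volume among spectral bodies of constant width 2. With a factor $\exp(-o(m))$, both results hold in products of $o(m)$ such algebras. In particular, the least effective radius of a body of constant width 2 with the symmetries of a regular simplex tends to $0.8907\ldots$ as the dimension grows. For spectral bodies of Hermitian matrices the limit is $0.912\ldots$. The proofs rest on an exact inequality for discriminants. In rank at least three, its equality case singles out the symmetric cone and three isometric copies of it among self-dual spectral cones.

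*MSC:* 15A18, 17C20, 52A20, 52A40

*Keywords:* Euclidean Jordan algebra, spectral cone, self-dual cone, constant width, Blaschke–Lebesgue problem

## 1. Introduction

Consider a Euclidean Jordan algebra $\mathcal V$ of rank $n$ and dimension $m$, with the trace inner product, eigenvalue map $\lambda$, and symmetric cone $\mathcal V_+$. Its *spectral sets* are the sets $\lambda^{-1}(Q)$ with $Q\subseteq\mathbb R^n$ permutation invariant. Jeong and Gowda [10] asked which properties spectral cones share with $\mathcal V_+$. They proved that, on convex sets, $\lambda^{-1}$ commutes with duality and with Minkowski combinations. Consequently it preserves both self-duality and constant width. Thus $\mathcal V_+$ is one of many self-dual spectral cones, and one may ask what distinguishes it. We show that in large simple algebras, and in $\mathbb R^m$, it is the smallest of them on the exponential scale. We also solve the parallel problem for constant width.

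Let $B$ be the unit ball. The *effective radius* of a convex body $L$ and the *solid angle* of a cone $K$ are
$$r(L)=\Big(\frac{\operatorname{vol}L}{\operatorname{vol}B}\Big)^{1/m},\qquad \omega(K)=\frac{\operatorname{vol}(K\cap B)}{\operatorname{vol}B}.$$
The Blaschke–Lebesgue problem asks for the least $r(L)$ among bodies of constant width 2. In the plane the minimizer is the Reuleaux triangle. Schramm [16] proved the lower bound $\sqrt{3+2/(m+1)}-1$, which tends to $0.732\ldots$. Arman, Bondarenko, Nazarov, Prymak and Radchenko [2] constructed a permutation invariant body $M$ with $r(M)<0.891$ for large $m$. A projection of $M$ has the symmetries of a regular simplex [3]. We know of no earlier asymptotic improvement of Schramm's bound under these symmetries.

Self-dual cones correspond to spherical bodies of constant width $\pi/2$. The orthant is the smallest of them in $\mathbb R^3$ [11], and Bezdek [4] conjectured that this holds in every dimension.

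Suppose that $\mathcal V$ is a product of $s$ algebras, each simple or of the form $\mathbb R^k$, and put
$$\varepsilon=\sqrt{s/m}\,\big(1+\log(m/s)\big).$$
Our main result, Theorem 6.1, states that every self-dual spectral cone $K$ and every spectral body $L$ of constant width 2 satisfy
$$\omega(K)^{1/m}\ge \exp(-C\varepsilon)\,\omega(\mathcal V_+)^{1/m},\qquad r(L)\ge \exp(-C\varepsilon)\,r(\lambda^{-1}(M)),$$
where $C$ is an absolute constant. These bounds are asymptotically sharp whenever $s=o(m)$. They give the following limits as $n\to\infty$.

| Algebra | $\inf\omega(K)^{1/m}$ | $\inf r(L)$ |
|---|---|---|
| $\mathbb R^n$ | $1/2$ | $0.8907\ldots$ |
| $n\times n$ real, complex or quaternion Hermitian matrices | $1/\sqrt3$ | $0.912\ldots$ |

The lower bounds in the first row hold under any finite reflection group with $o(m)$ irreducible summands. So the construction of [2] cannot be improved exponentially within that class, and Bezdek's conjecture holds there up to a subexponential factor. We do not settle either problem without symmetry, nor identify the exact volume minimizers in a fixed dimension.

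Section 2 collects background. Section 3 proves a folding inequality, which is the main new step. Section 4 uses it to solve both problems exactly when volume is replaced by the maximum of a discriminant. Section 5 compares that maximum with volume. Section 6 contains the main theorem, and Section 7 computes the limits.

## 2. Preliminaries

Throughout, $C$ denotes an absolute positive constant that may change from line to line. A convex body is compact and has nonempty interior. The dual of a cone $K$ is $K^*=\{y:\langle x,y\rangle\ge0\ \forall x\in K\}$.

### 2.1. Volume and width

A convex body $L$ has *constant width* 2 if $L-L=2B$. If $K$ is a closed convex cone, every $x$ has a Moreau decomposition $x=y-z$ with $y\in K$, $z\in K^*$ and $y\perp z$. Hence
$$K^*\subseteq K\quad\Longrightarrow\quad (K\cap B)-(K\cap B)\supseteq B. \tag{1}$$

**Proposition 2.1.** ([12], [13]) *Let $L$ be a convex body in $\mathbb R^m$. Then $\operatorname{vol}(L-L)\le4^m\operatorname{vol}L$. If $Z$ is a subspace of dimension $s$ and $P$ is the orthogonal projection onto $Z^\perp$, then*
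$$\operatorname{vol}_s(L\cap Z)\operatorname{vol}_{m-s}(PL)\le\binom ms\operatorname{vol}L.$$

Write $x=x_+-x_-$ for the decomposition into positive and negative parts.

**Proposition 2.2.** ([2]) *The set*
$$M=\{x\in\mathbb R^n:\ \|x_+\|^2+(\|x_-\|+\sqrt2)^2\le4\}$$
*is a convex body of constant width 2.*

Clearly $\mathbb R^n_+\cap\sqrt2B\subseteq M\subseteq\sqrt2B$.

### 2.2. Euclidean Jordan algebras

We refer to [8] for the general theory. The unit element is $e$, and the inner product is always $\operatorname{tr}(x\circ y)$, so $\|x\|=\|\lambda(x)\|$. Positive and negative parts are defined through the spectral decomposition. Put
$$M_{\mathcal V}=\lambda^{-1}(M)=\{x\in\mathcal V:\|x_+\|^2+(\|x_-\|+\sqrt2)^2\le4\}.$$
By [10, Proposition 3.2 and Corollary 3.4], this set is convex and $M_{\mathcal V}-M_{\mathcal V}=\lambda^{-1}(M-M)=2B$. So it has constant width 2.

As in [10], an algebra is *essentially simple* if it is simple or isomorphic to some $\mathbb R^k$. Fix a decomposition $\mathcal V=\mathcal V_1\times\cdots\times\mathcal V_s$ into such algebras. If $\mathcal V_j$ has rank $n_j$, its dimension is
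$$m_j=n_j+d_jn_j(n_j-1)/2,$$
where $d_j=0$ for $\mathbb R^{n_j}$ and $d_j$ is a positive integer otherwise.

Split $\{1,\dots,n\}$ into consecutive *blocks* of sizes $n_1,\dots,n_s$. Call $Q\subseteq\mathbb R^n$ *invariant* if it is preserved by permutations within blocks. Set $\Lambda(x)=(\lambda(x_1),\dots,\lambda(x_s))$. For invariant $Q$, we call $\Lambda^{-1}(Q)$ *block spectral*. Every spectral set is block spectral.

We identify $\mathbb R^n$ isometrically with the span of a Jordan frame ordered according to the blocks. Let $Z\subseteq\mathbb R^n$ be the $s$-dimensional space of vectors constant on blocks. Let $P$ be the orthogonal projection of $\mathcal V$ onto $Z^\perp$.

**Proposition 2.3.** *Let $L=\Lambda^{-1}(Q)$ be closed, convex and block spectral. Its orthogonal projections onto $\mathbb R^n$ and $Z$ are $Q=L\cap\mathbb R^n$ and $L\cap Z$. If $L$ has constant width 2, so does $Q$. If $L$ is a cone with $L^*\subseteq L$, then $Q^*\subseteq Q$.*

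**Proof.** In each block, both projections of $x$ are majorized by $\Lambda(x)$; see [9, Example 7]. They are therefore convex combinations of block permutations of $\Lambda(x)$. For $x\in L$, they lie in the invariant convex set $Q$. This proves the first assertion. It follows that $Q-Q$ is the projection of $L-L$ and, for cones, that $Q^*=L^*\cap\mathbb R^n$. □

Let $D\subseteq\mathbb R^n$ be the open cone of vectors that decrease strictly within each block. The *gaps* $g_k(x)=x_k-x_{k+1}$, for $k,k+1$ in one block, identify $PD$ with $(0,\infty)^{n-s}$. Define
$$W(x)=\prod_{j=1}^s\ \prod_{i<k\text{ in block }j}(x_i-x_k)^{d_j}\qquad(x\in D).$$
By the integration formula [8, Theorem VI.2.3], $\Lambda$ sends Lebesgue measure to a constant multiple of $W(x)\,dx$ on $D$. (It is applied to spectral convex sets in [15].) Since $\Lambda(x+z)=\Lambda(x)+z$ for $z\in Z$, we obtain
$$\operatorname{vol}_{m-s}\big(P\Lambda^{-1}(Q)\big)=c_{\mathcal V}\int_{PQ\cap D}W\,dg. \tag{2}$$
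Here $c_{\mathcal V}>0$ does not depend on $Q$, and $dg$ is Lebesgue measure in the gaps.

## 3. A folding inequality in $\mathbb R^n$

In this section and the next, the partition into blocks is arbitrary, with at least one block of size two or more. Let $i\mapsto i'$ reverse each block, and put $\check x_i=x_{i'}$.

For $i<k$ in a common block, choose weights satisfying
$$p_{ik}\ge0,\qquad p_{i,i+1}>0,\qquad p_{ik}=p_{k'i'}.$$
Define
$$\chi(x)=\sum p_{ik}\log(x_i-x_k)\quad(x\in D),\qquad N=\sum p_{ik}.$$
The function $\chi$ is concave, tends to $-\infty$ at $\partial D$, and satisfies $\chi(tx)=\chi(x)+N\log t$. The isometry $x\mapsto-\check x$ preserves both $D$ and $\chi$.

For $\tau>0$ and $w\in\mathbb R^n$, put
$$\Phi_\tau(w)=\min_{x\in D}\Big\{\tfrac12\|x+w\|^2-\tau\chi(x)\Big\}.$$
The expression in braces is strongly convex and tends to infinity at $\partial D$. Its unique minimizer is characterized by
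$$x+w=\tau\nabla\chi(x). \tag{3}$$
By symmetry,
$$\Phi_\tau(-\check w)=\Phi_\tau(w). \tag{4}$$

**Lemma 3.1.** *The function $\Phi_\tau$ is smooth. For each $w$ there are numbers $T_{ik}>0$ such that, for all $f,h\in\mathbb R^n$,*
$$\langle f,\nabla^2\Phi_\tau(w)h\rangle=\sum T_{ik}(f_i-f_k)(h_i-h_k),$$
*the sum being over pairs $i<k$ in a common block.*

**Proof.** Let $x$ solve (3), and let $c_1,\dots,c_n$ be the coordinate vectors. The matrix
$$H=-\tau\nabla^2\chi(x)=\tau\sum\frac{p_{ik}}{(x_i-x_k)^2}(c_i-c_k)(c_i-c_k)^{\mathsf T}$$
is positive semidefinite. By the implicit function theorem, $x$ depends smoothly on $w$, with derivative $-T$, where $T=(I+H)^{-1}$. As $\nabla\Phi_\tau(w)=x+w$, we have $\nabla^2\Phi_\tau(w)=I-T$.

The matrix $H$ is block diagonal, with zero row sums and nonpositive off-diagonal entries. For large $t$, the matrix $S=tI-H$ is entrywise nonnegative with row sums $t$, and
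$$T=\sum_{l\ge0}(t+1)^{-l-1}S^l.$$
Adjacent indices in a block have a positive entry in $S$. Hence $T$ has positive entries throughout each block. It is also symmetric and block diagonal, with row sums one. Expanding $\langle f,(I-T)h\rangle$ gives the formula. □

Define the *fold* of $w$ by $w^\sharp=(w-\check w)_+$. Reversal interchanges the positive and negative parts of $w-\check w$, so
$$\|w^\sharp\|^2=\tfrac12\|w-\check w\|^2=\|w\|^2-\langle w,\check w\rangle. \tag{5}$$

**Theorem 3.2.** *If $w\in\overline D$, then $\Phi_\tau(w^\sharp)\ge\Phi_\tau(w)$. If there is one block and $n\ge3$, equality implies*
$$(w_1-w_2)(w_{n-1}-w_n)=0.$$

**Proof.** Taking maxima and minima entrywise, set
$$f=\max(w,\check w),\qquad h=-\min(w,\check w),\qquad b=\min(w-\check w,0).$$
Then
$$b+f=w,\qquad b+h=-\check w,\qquad b+f+h=w^\sharp=-\check b.$$
Using (4) twice, we get
$$
\begin{aligned}
2\Phi_\tau(w^\sharp)-2\Phi_\tau(w)
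&=\Phi_\tau(b+f+h)-\Phi_\tau(b+f)-\Phi_\tau(b+h)+\Phi_\tau(b)\\
&=\int_0^1\!\!\int_0^1\langle f,\nabla^2\Phi_\tau(b+t_1f+t_2h)\,h\rangle\,dt_1dt_2.
\end{aligned}
$$
Both $f$ and $h$ are unchanged by reversal. On the first half of a block, where $i\le i'$, we have $f_i=w_i$ and $h_i=-w_{i'}$. Both are nonincreasing there. Thus $(f_i-f_k)(h_i-h_k)\ge0$ for all $i,k$ in a block, and the integrand is nonnegative by Lemma 3.1.

Equality forces all these products to vanish. Taking $i=1$ and $k=2$ gives the last assertion. □

**Remark.** Lemma 3.1 says that the Hessian of $\Phi_\tau$ is a graph Laplacian. The four-point inequality used above is a contraction property of the kind familiar for nonlinear Dirichlet forms [6].

## 4. Exact inequalities for discriminants

For an invariant convex body $Q$, write $\chi(Q)=\max_{Q\cap D}\chi$. The symmetry $x\mapsto-\check x$ gives $\chi(-Q)=\chi(Q)$.

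We shall use the following observation. If $q\in D$, then
$$\langle w,\sigma q\rangle\le\langle w,q\rangle\ \text{ for all block permutations }\sigma\quad\Longrightarrow\quad w\in\overline D. \tag{6}$$
Indeed, an adjacent transposition gives $(w_i-w_{i+1})(q_i-q_{i+1})\ge0$.

Let $R$ be the orthogonal map $Rx=\frac2n\operatorname{tr}(x)e-x$. On $\mathbb R^n$, the unit $e$ is the all-ones vector $\mathbf 1$.

**Theorem 4.1.** *Let $Q$ be an invariant closed convex cone in $\mathbb R^n$ with $Q^*\subseteq Q$. Then*
$$\chi(Q\cap B)\ge\chi(\mathbb R^n_+\cap B).$$
*If there is one block and $n\ge3$, equality holds exactly when $Q$ is one of $\pm\mathbb R^n_+$, $\pm R(\mathbb R^n_+)$.*

**Proof.** By (1), $Q$ has interior points, so it meets $D$. Put $E(x)=\frac12\|x\|^2-\chi(x)$. Minimizing along rays shows that
$$\min_{Q\cap D}E=\tfrac N2(1-\log N)-\chi(Q\cap B). \tag{7}$$
Let $q$ be the minimizer and set $w=\nabla\chi(q)-q$. Since $D$ is open, the optimality conditions are
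$$-w\in Q^*,\qquad \langle w,q\rangle=0.$$
They imply $w\in\overline D$ by (6). Together with (3), they give $\Phi_1(w)=E(q)+\frac12\|w\|^2$.

The vector $-\check w$ lies in $Q^*\subseteq Q$, so $\langle w,\check w\rangle\ge0$. By (5), $\|w^\sharp\|\le\|w\|$. For $x\in(-\mathbb R^n_+)\cap D$ we also have $\langle x,w^\sharp\rangle\le0$. Therefore
$$
E(x)+\tfrac12\|w\|^2\ \ge\ \tfrac12\|x+w^\sharp\|^2-\chi(x)\ \ge\ \Phi_1(w^\sharp)\ \ge\ \Phi_1(w)=E(q)+\tfrac12\|w\|^2. \tag{8}
$$
Applying (7) to $Q$ and to $-\mathbb R^n_+$ proves the inequality.

Now suppose that there is one block, $n\ge3$, and equality holds. Let $x$ minimize $E$ on $(-\mathbb R^n_+)\cap D$. All three inequalities in (8) are then equalities. The first two give
$$\langle w,\check w\rangle=0,\qquad\langle x,w^\sharp\rangle=0,\qquad x+w^\sharp=\nabla\chi(x).$$
As $x_i<0$ for $i\ge2$, we have $w^\sharp=tc_1$. The entries of $\nabla\chi(x)$ sum to zero, so $t>0$. Hence $w-\check w=t(c_1-c_n)$. Since $w$ is nonincreasing, $w_2=\dots=w_{n-1}$.

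The equality statement in Theorem 3.2 now shows that $w=tc_1+a\mathbf 1$ or $w=-tc_n+a\mathbf 1$ for some $a$. Solving $\langle w,\check w\rangle=0$, we find that $-w/t$ is one of
$$-c_1,\quad Rc_1,\quad c_n,\quad -Rc_n.$$
Its permutations generate one of the four listed self-dual cones, say $O$. From $O\subseteq Q^*\subseteq Q\subseteq O^*=O$ we get $Q=O$.

Conversely, $-I$ and $R$ are isometries that negate all coordinate differences. So each of the four cones gives equality. □

**Theorem 4.2.** *If $Q$ is an invariant convex body of constant width 2 in $\mathbb R^n$, then $\chi(Q)\ge\chi(M)$.*

**Proof.** Let $q$ maximize $\chi$ on $Q\cap D$. Since $\langle\nabla\chi(q),q\rangle=N>0$, there is $\tau>0$ for which $u=\tau\nabla\chi(q)$ has norm 2. This vector is an outer normal to $Q$ at $q$.

Write $u=y-z$ with $y,z\in Q$. Then $\langle u,q-z\rangle\ge\langle u,y-z\rangle=4$, while $\|q-z\|\le2$. Hence $q-z=u$. With $w=-z$, equation (3) gives
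$$\Phi_\tau(w)=2-\tau\chi(q).$$
For each block permutation $\sigma$ we have $\|\sigma q+w\|\le2=\|q+w\|$. Thus $w\in\overline D$ by (6).

Both $-w$ and $-\check w$ belong to $Q$, so (5) yields $\|w^\sharp\|\le\sqrt2$. Hence $w^\sharp\in M$. As $M$ has diameter 2, every $x\in(-M)\cap D$ satisfies $\|x+w^\sharp\|\le2$. Consequently
$$2-\tau\chi(x)\ge\Phi_\tau(w^\sharp)\ge\Phi_\tau(w)=2-\tau\chi(q).$$
This proves $\chi(M)=\chi(-M)\le\chi(Q)$. □

The *discriminant* of $x\in\mathcal V$ is $\operatorname{disc}(x)=\prod_{i<k}(\lambda_i(x)-\lambda_k(x))^2$.

**Corollary 4.3.** *Let $\mathcal V$ have rank $n\ge3$ and carry the trace inner product. If $K$ is a closed convex spectral cone with $K^*\subseteq K$, then*
$$\max_{K\cap B}\operatorname{disc}\ \ge\ \max_{\mathcal V_+\cap B}\operatorname{disc}.$$
*Equality holds exactly when $K$ is one of $\pm\mathcal V_+$, $\pm R(\mathcal V_+)$.*

**Proof.** Write $K=\lambda^{-1}(Q)$. By Proposition 2.3, $Q^*\subseteq Q$. Apply Theorem 4.1 with one block and $p_{ik}=2$. The eigenvalues of $Rx$ are the entries of $R\lambda(x)$, so $\lambda^{-1}(R(\mathbb R^n_+))=R(\mathcal V_+)$. □

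## 5. The volume of a spectral body

From now on the blocks are those of $\mathcal V$. In block $j$ we take $p_{ik}=d_j+1$ if $k=i+1$, and $p_{ik}=d_j$ otherwise. Thus
$$\chi=\log W+\sum_k\log g_k.$$
If every block is a singleton, put $\chi=0$. The inequalities in Theorems 4.1 and 4.2 then hold trivially.

Estimating volumes of matrix balls by maximizing a Vandermonde product goes back to Saint Raymond [14]. We need an estimate that is uniform over all spectral bodies and also covers $\mathbb R^n$.

**Lemma 5.1.** *Suppose that $s=1$ and $n\ge2$. Let $q\in D$ have trace zero, and let $\Omega$ be the set of $x\in D$ majorized by $q$. Then*
$$\int_\Omega W\,dg\ge\exp\big(\chi(q)+n-1-C\sqrt m\log m\big).$$

**Proof.** Put $\alpha_l=g_l(q)$. For $x$ of trace zero,
$$x_1+\dots+x_k=\sum_{l=1}^{n-1}G_{kl}\,g_l(x),\qquad G_{kl}=\frac{\min\{l(n-k),\,k(n-l)\}}n.$$
In gap coordinates, $\Omega$ is therefore given by $g>0$ and $Gg\le G\alpha$.

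Suppose first that $d_1\ge1$. Then $\Omega$ contains the box $(1-1/m)\alpha_l\le g_l\le\alpha_l$. On this box,
$$W\ge(1-1/m)^{m-n}W(q)\ge W(q)/3.$$
So the integral is at least $\exp(\chi(q))/(3m^{n-1})$. This suffices because $n\le\sqrt{2m}$.

Now let $d_1=0$, so that $m=n$ and $W=1$. Put $\eta=(\log n)/\sqrt n$. Divide $\{1,\dots,n-1\}$ into at most $2\sqrt n+1$ nonempty groups, on each of which $\log(l/(n-l))$ varies by at most $\eta$. For $l,h$ in one group, both $l/h$ and $(n-l)/(n-h)$ are at most $\exp\eta$. Thus $G_{kl}\le\exp(\eta)G_{kh}$ for every $k$.

It follows that $\Omega$ contains the product, over the groups $A$, of the simplices
$$g_l>0\quad(l\in A),\qquad\sum_{l\in A}g_l\le\exp(-\eta)\sum_{l\in A}\alpha_l.$$
If $|A|=t$, the arithmetic–geometric mean inequality and Stirling's bound show that this simplex has volume at least
$$\exp(-\eta t)\frac{t^t}{t!}\prod_{l\in A}\alpha_l\ \ge\ \frac{\exp(t-\eta t)}{3\sqrt n}\prod_{l\in A}\alpha_l.$$
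Multiplying over the groups completes the proof. □

**Theorem 5.2.** *Every block spectral convex body $L=\Lambda^{-1}(Q)$ satisfies*
$$\exp(-Cm\varepsilon)\le\frac{\operatorname{vol}_{m-s}(PL)}{c_{\mathcal V}\exp(\chi(Q)+n-s)}\le1.$$

**Proof.** Let $q$ maximize $\chi$ on $Q\cap D$, and put $\alpha_k=g_k(q)$. For $x\in Q\cap D$ we have $\langle\nabla\chi(q),x-q\rangle\le0$. By concavity of $\log W$,
$$\log\frac{W(x)}{W(q)}\le\langle\nabla\log W(q),x-q\rangle\le\sum_k\Big(1-\frac{g_k(x)}{\alpha_k}\Big).$$
Exponentiating and integrating over all positive gaps bounds the integral in (2) by $W(q)\exp(n-s)\prod_k\alpha_k$. This is the upper bound.

The set $PQ$ is invariant and convex, and contains $Pq$. It therefore contains every vector majorized by $Pq$ block by block. Applying Lemma 5.1 to each nonsingleton block gives the lower bound with $\exp(-C\sum_j\sqrt{m_j}\log m_j)$ on the left. Finally, $\sqrt t\,(1+\log t)$ is concave for $t\ge1$, so
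$$\sum_j\sqrt{m_j}\log m_j\le\sqrt{sm}\,\big(1+\log(m/s)\big)=m\varepsilon.\qquad\square$$

## 6. Spectral cones and bodies of asymptotically least volume

**Theorem 6.1.** *Let $\mathcal V$ be a product of $s$ essentially simple Euclidean Jordan algebras, of total dimension $m$, with the trace inner product. Put $\varepsilon=\sqrt{s/m}\,(1+\log(m/s))$. The following hold with an absolute constant $C$.*

(i) *If $K$ is a block spectral closed convex cone with $K^*\subseteq K$, in particular a self-dual spectral cone, then*
$$\omega(K)\ge\exp(-Cm\varepsilon)\,\omega(\mathcal V_+).$$

(ii) *If $L$ is a block spectral convex body of constant width 2, then*
$$\operatorname{vol}L\ge\exp(-Cm\varepsilon)\operatorname{vol}M_{\mathcal V}.$$

**Proof.** In (i), take $L_1=K\cap B$ and $L_2=\mathcal V_+\cap B$. In (ii), take $L_1=L$ and $L_2=M_{\mathcal V}$. In both cases,
$$L_1-L_1\supseteq B,\qquad L_2\subseteq2B.$$
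Write $L_i=\Lambda^{-1}(Q_i)$. Proposition 2.3 and Theorems 4.1 and 4.2 give $\chi(Q_1)\ge\chi(Q_2)$. By Theorem 5.2,
$$\operatorname{vol}_{m-s}(PL_1)\ge\exp(-Cm\varepsilon)\operatorname{vol}_{m-s}(PL_2).$$

Since $L_1\cap Z$ is the projection of $L_1$ onto $Z$, its difference body contains $B\cap Z$. The two inequalities in Proposition 2.1 yield
$$\operatorname{vol}L_1\ge\binom ms^{-1}4^{-s}\operatorname{vol}_s(B\cap Z)\operatorname{vol}_{m-s}(PL_1).$$
On the other hand,
$$\operatorname{vol}L_2\le2^s\operatorname{vol}_s(B\cap Z)\operatorname{vol}_{m-s}(PL_2).$$
The result follows because $\log\big(8^s\binom ms\big)\le s\big(\log8+1+\log(m/s)\big)\le Cm\varepsilon$. □

**Remark.** Some factor is necessary in (ii). In $\mathbb R^2$, a suitably placed Reuleaux triangle is permutation invariant and has smaller area than $M$. We do not know whether a factor is necessary in (i). Its removal for $s=m$ is Bezdek's conjecture.

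## 7. The limiting constants

For $a,b\ge0$, put
$$B(a,b)=\{x\in\mathcal V:\|x_+\|\le a,\ \|x_-\|\le b\}.$$
Then $\mathcal V_+\cap B=B(1,0)$, and $M_{\mathcal V}$ is the union of the sets $B(a,b)$ over
$$\mathcal A=\{(a,b)\in\mathbb R^2_+:a^2+(b+\sqrt2)^2\le4\}.$$

Define $\varrho_0(a,b)=\frac12(a^{2/3}+b^{2/3})^{3/2}$. For $0\le\psi\le\pi$, define $\beta(\psi)\ge0$ by
$$\beta(\psi)^2=\frac2\pi\int_0^\psi(\cos\theta-\cos\psi)^2d\theta=\frac{\psi(1+2\cos^2\psi)-3\sin\psi\cos\psi}{\pi}.$$
The function $\beta$ increases strictly from $0$ to $\sqrt3$. So there is a unique continuous, positively homogeneous function $\varrho_1$ on $\mathbb R^2_+$ with
$$\varrho_1\big(\beta(\pi-\psi),\beta(\psi)\big)=1\qquad(0\le\psi\le\pi).$$

We need the following standard result.

**Proposition 7.1.** ([1, Section 2.6]) *Let $d,A_+,A_->0$ and $v(y)=\frac12(A_+y_+^2+A_-y_-^2)$. Suppose that $\mu$ is a compactly supported probability measure such that $2\int\log|y-z|\,d\mu(z)-v(y)$ attains its maximum over $\mathbb R$ at every point of the support. Then $\mu$ uniquely maximizes*
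$$J(\mu)=\iint\log|y-z|\,d\mu(y)\,d\mu(z)-\int v\,d\mu.$$
*The integral over $\mathbb R^n$ of $\prod_{i<k}|y_i-y_k|^d\exp(-\frac{dn}2\sum_iv(y_i))$ is $\exp\big(\frac{dn^2}2(J(\mu)+o(1))\big)$. Under the corresponding probability law, the empirical measure of the $y_i$ converges weakly in probability to $\mu$.*

**Lemma 7.2.** *Fix $a,b\ge0$, not both zero. As $n\to\infty$:*

(i) *$r(B(a,b))\to\varrho_0(a,b)$ in $\mathbb R^n$;*

(ii) *$r(B(a,b))\to\varrho_1(a,b)$ in the algebras of $n\times n$ real, complex or quaternion Hermitian matrices.*

**Proof.** (i) Let $\kappa_k$ be the volume of the $k$-dimensional unit ball. Summing over orthants, as in [2], gives
$$\operatorname{vol}B(a,b)=2^{-n}\sum_k\binom nk\kappa_k\kappa_{n-k}a^kb^{n-k}.$$
By Stirling's formula, $\kappa_k\kappa_{n-k}/\kappa_n=\binom nk^{1/2}\exp(O(\log n))$, uniformly in $k$. The largest term in the binomial expansion of $(a^{2/3}+b^{2/3})^n$ is within a factor $n+1$ of the whole sum. Raising it to the power $3/2$ gives (i).

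(ii) Here $d\in\{1,2,4\}$ and $m\sim dn^2/2$. First let $a,b>0$. By homogeneity, assume that $a=\beta(\pi-\psi)$ and $b=\beta(\psi)$, with $0<\psi<\pi$.

We use the familiar representation of an equilibrium measure as a mixture of arcsine laws; see [5]. Let $\mu$ be the law of $2\sqrt t(\cos\psi-\cos\theta)$, where $t$ and $\theta$ are independent and uniform on $[0,1]$ and $[0,\pi]$. Then
$$\int y_+^2\,d\mu=a^2,\qquad\int y_-^2\,d\mu=b^2.$$
The support is the interval $[2\cos\psi-2,\,2\cos\psi+2]$, which has length 4 and contains $0$ in its interior. The logarithmic potential $U$ of the arcsine law on this interval vanishes on the interval, is positive outside it, and grows logarithmically. Hence
$$v(y)=2\int_0^\infty U(y/\sqrt t)\,dt$$
is finite, positive for $y\ne0$, and positively homogeneous of degree two. It has the form required in Proposition 7.1. Moreover,
$$2\int\log|y-z|\,d\mu(z)=-1+2\int_0^1U(y/\sqrt t)\,dt\le v(y)-1, \tag{9}$$
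with equality on the support. So $\mu$ maximizes $J$.

Optimality under dilations gives $\int v\,d\mu=\frac12$, that is,
$$A_+a^2+A_-b^2=1. \tag{10}$$
Integrating (9) now gives $J(\mu)=-\frac34$, independently of $\psi$.

Put $F(x)=A_+\|x_+\|^2+A_-\|x_-\|^2$ and $L_\psi=\{F\le1\}$. By symmetry and (10), $L_{\pi/2}=B$. By homogeneity, $\int_{\mathcal V}\exp(-dn^2F/4)$ equals $\operatorname{vol}L_\psi$ times a factor independent of $\psi$. Substitute $y=\sqrt n\,\lambda(x)$ and apply Proposition 7.1. Comparison with $\psi=\pi/2$ yields $r(L_\psi)\to1$. Since $B(a,b)\subseteq L_\psi$, we have $\limsup r(B(a,b))\le1$.

For the opposite bound, let $Y$ be uniform on $L_\psi$. Independently, let $\xi>0$ be such that $dn^2\xi^2/2$ is chi-squared with $m+2$ degrees of freedom. Then $\xi Y$ has density proportional to $\exp(-dn^2F/4)$, and $\xi\to1$ in probability. The weak convergence in Proposition 7.1 gives
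$$\|Y_+\|\ge a-o(1),\qquad\|Y_-\|\ge b-o(1)$$
in probability. Together with $F(Y)\le1$ and (10), this forces $(\|Y_+\|,\|Y_-\|)\to(a,b)$. For each $\delta>0$, the set $(1+\delta)B(a,b)$ therefore eventually contains half the volume of $L_\psi$. Thus $r(B(a,b))\to1$.

It remains, by symmetry and scaling, to treat $L=B(1,0)$. Monotonicity gives $\limsup r(L)\le\varrho_1(1,0)$. Let $0<\delta<1$ and $t=\delta+\delta^2$. If $z=(1-\delta)x-\delta^2y$ with $x,y\in L$, then
$$(1-\delta)x+\delta L\subseteq L\cap(z+tL).$$
Every $z\in B(1-\delta,\delta^2)$ has this form. Since $\int\operatorname{vol}(L\cap(z+tL))\,dz=t^m(\operatorname{vol}L)^2$, we obtain
$$r\big(B(1-\delta,\delta^2)\big)\le(1+\delta)\,r(L).$$
Let $n\to\infty$ and then $\delta\to0$. □

The value $\varrho_1(1,0)=1/\sqrt3$ is the rate found by Dean and Majumdar [7] for a Gaussian matrix to be positive definite.

Set $r_0=\max_{\mathcal A}\varrho_0$ and $r_1=\max_{\mathcal A}\varrho_1$. The first is the constant behind the bound in [2]. The second is the maximum, over $\psi\in[0,\pi]$, of the positive root of
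$$(1+2\cos^2\psi)\,r^2+2\sqrt2\,\beta(\psi)\,r=2.$$
Numerical evaluation gives $r_0=0.8907\ldots$ and $r_1=0.912\ldots$.

**Theorem 7.3.** *Let $K$ range over self-dual spectral cones and $L$ over spectral bodies of constant width 2. As $n\to\infty$:*

(i) *in $\mathbb R^n$, $\inf\omega(K)^{1/m}\to1/2$ and $\inf r(L)\to r_0$;*

(ii) *in the algebras of $n\times n$ real, complex or quaternion Hermitian matrices, $\inf\omega(K)^{1/m}\to1/\sqrt3$ and $\inf r(L)\to r_1$.*

**Proof.** By Theorem 6.1 with $s=1$, it suffices to find the limits for $\mathcal V_+$ and $M_{\mathcal V}$. For $\mathcal V_+$, apply Lemma 7.2 at $(1,0)$.

The body $M_{\mathcal V}$ contains $B(a,b)$ for every $(a,b)\in\mathcal A$. For each $\delta>0$, it is covered by finitely many sets $B(a,b)$ whose parameters are independent of $n$ and within $\delta$ of $\mathcal A$. Lemma 7.2 and the continuity of $\varrho_0,\varrho_1$ finish the proof. □

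Our last statement does not involve Jordan algebras.

**Corollary 7.4.** *For each $m$, let $\Gamma_m$ be a finite orthogonal reflection group on $\mathbb R^m$. Suppose that this representation has $o(m)$ irreducible summands, counting trivial ones.*

(i) *Every $\Gamma_m$-invariant self-dual cone has solid angle at least $(1/2-o(1))^m$.*

(ii) *Every $\Gamma_m$-invariant body of constant width 2 has effective radius at least $r_0-o(1)$.*

*If $\Gamma_m$ is the symmetry group of a regular simplex, the infimum of the effective radii in (ii) tends to $r_0$.*

**Proof.** A finite reflection group is the direct product of its irreducible components. A component of rank $k\ge9$ has type $A_k$, $B_k$ or $D_k$. In each case it contains all permutations of some orthonormal basis of its summand. For $A_k$, take the stabilizer of a vertex of the simplex.

Split the remaining summands into orthogonal lines. An invariant set is then block spectral in a product of $o(m)$ algebras of the form $\mathbb R^k$. Theorem 6.1 and the limits found above give (i) and (ii).

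Finally, project $M\subseteq\mathbb R^{m+1}$ onto $\mathbf 1^\perp$, as in [3]. The image has constant width 2 and the symmetries of a regular simplex. The segment $M\cap\mathbb R\mathbf 1$ has length 2, so Proposition 2.1 bounds the volume of the image by $\frac{m+1}2\operatorname{vol}M$. Its effective radius is therefore at most $r_0+o(1)$. □
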